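# Conformalized Survival Analysis under Dependent Censoring: The Exact Limits of Event-Based Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how informative a valid lower predictive bound (LPB) on a survival time can be when all assumptions concern the event indicator. The fused method of Davidov et al. (2025) calibrates LPBs by modeling this indicator. It requires conditionally independent censoring, and its guarantee contains an unobservable error term.

We let survival and censoring depend on each other through an arbitrary hidden frailty. We restrict only the *profile*: the joint law of the covariates and the probability of an observed event given covariates and frailty. For each profile, we find in closed form the stochastically smallest survival law compatible with the data. It is governed by an ROC curve and ranges from the fused bound to the assumption-free bound.

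For every weakly closed set of profiles on a compact covariate space, we then construct a randomized LPB with finite-sample coverage and no error term. At every distribution in the model, its mean, capped at a fixed horizon, converges to the largest value that any marginally valid procedure can achieve.

Finally, for a fixed atomless covariate law, assuming conditional independence together with any model for the event probability admits exactly the same valid procedures as one of our dependent-censoring models. The general procedure is not claimed to be computationally efficient. We give an explicit version for a lower bound on the Brier score.

## 1 Introduction

Let $X\in\mathcal X=[0,1]^d$ be a subject's covariates, $T\in[0,\infty]$ the survival time, and $C\in[0,\infty]$ the censoring time. Under general right censoring, the dataset $\mathcal D$ consists of $n$ i.i.d. copies of
$$(X,\tilde T,e),\qquad \tilde T=\min(T,C),\qquad e=\mathbb I\{T<C\}.$$
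Most methods for such data start from the following condition.

**Assumption 1.1** (Conditionally independent censoring). $T\perp C\mid X$.

This assumption cannot be tested from the data (Tsiatis, 1975), and it can fail when an unrecorded health factor drives both death and dropout. It is also too weak to use alone. With continuous covariates, a bound that is valid under Assumption 1.1 and nothing more must also be valid for $\tilde T$ (Candès et al., 2023, Theorem 1).

Davidov et al. (2025) proposed to place the additional assumption on $\pi(x)=\mathbb P(e=1\mid X=x)$. This is attractive because $e$ is recorded for every subject. We show that an assumption about $e$ can also replace Assumption 1.1.

**Definition 1.1.** A *frailty* for a law $P$ of $(X,T,C)$ is a random variable $U$, with values in a standard Borel space, such that $T\perp C\mid (X,U)$. Its *profile* is the law $\mu$ of $(X,p)$, where
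$$p=\mathbb P(e=1\mid X,U).$$
We write $\mu_x$ for the conditional law of $p$ given $X=x$.

Every law has a frailty, for example $U=T$. Our model restricts only what the frailty reveals about $e$.

**Assumption 1.2** (Profile model). For a given set $\mathcal K$ of laws on $\mathcal X\times[0,1]$, the law $P$ has a frailty whose profile lies in $\mathcal K$. We write $P\in\mathcal M(\mathcal K)$.

Each of the following conditions defines a weakly closed set $\mathcal K$.

- **Smoothness up to a hidden effect:** $|p-\pi_0(X)|\le\eta$ for some unknown $\pi_0:\mathcal X\to[0,1]$ with a given Lipschitz constant. Closedness follows from the Arzelà–Ascoli theorem.
- **Overlap:** $p\ge\gamma$.
- **A Brier floor:** $\mathbb E[p(1-p)]\ge v$. No classifier of $e$ has Brier score below $v$, even if it sees $U$.
- **An AUC ceiling $a_0$:** $\mathbb E|p-p'|\le(4a_0-2)\,\mathbb E[p]\,\mathbb E[1-p]$, where $p'$ is an independent copy of $p$.

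### 1.1 The need for an exact benchmark

A *procedure* maps $\mathcal D$, a test covariate and auxiliary randomness to a bound $\hat L=\hat L(X_{\rm test})$.

**Definition 1.2.** Fix $\alpha,\delta\in(0,1)$. A procedure is *valid* on a class of laws if $\mathbb P(T_{\rm test}<\hat L)\le\alpha$ for every law in the class. It is *PAC-valid* if, for every such law, $\mathbb P(T_{\rm test}<\hat L\mid\mathcal D)\le\alpha$ with probability at least $1-\delta$.

The bound $\hat L=0$ is always valid, so validity must be weighed against informativeness. We fix a time horizon, scaled to $1$, and measure informativeness by $\mathbb E[\min(\hat L,1)]$. Event-based calibration is known to be conservative. To decide whether it can be improved, we need the largest informativeness that validity permits.

### 1.2 Our contributions

1. **The least favorable survival law** (Theorem 3.1). For any observed distribution and any compatible profile, we give a closed-form upper bound on $\mathbb P(T<t\mid X=x)$. A single law attains it for all $t$ and almost all $x$.

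2. **A valid and asymptotically optimal procedure** (Theorem 3.2). For every weakly closed $\mathcal K$, our procedure is valid and PAC-valid on $\mathcal M(\mathcal K)$ at every sample size, however inaccurate its fitted inputs are. With sufficiently rich inputs, it asymptotically matches or exceeds every valid procedure at every law in the model.

3. **An equivalence between independent and dependent censoring** (Theorem 3.3). Fix an atomless covariate law and any class $\Pi$ of event probabilities. Validity under Assumption 1.1 with $\pi\in\Pi$ is equivalent to validity on $\mathcal M(\mathcal K_\Pi)$, where $\mathcal K_\Pi$ is the weak closure of the profiles generated by $\Pi$. For closed convex $\Pi$ bounded away from zero, the oracle fused performance is therefore attainable exactly when $\Pi$ is compact in $L^1$ (Corollary 3.1).

## 2 Background and related work

### 2.1 First steps: naive, focused and fused calibration

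The observed distribution determines
$$H(t\mid x)=\mathbb P(\tilde T<t\mid X=x),\qquad H_1(t\mid x)=\mathbb P(\tilde T<t,\ e=1\mid X=x).$$
Naive calibration bounds $\mathbb P(T<t\mid X=x)$ by $H$. Under Assumption 1.1, the focused method of Davidov et al. (2025) bounds it by $H_1/\pi$. With oracle weights and an oracle selection rule, their fused method uses
$$F_{\rm fused}(t\mid x)=\min\{H(t\mid x),\ H_1(t\mid x)/\pi(x)\},\tag{1}$$
where we read $0/0$ as $1$. Their analysis builds on the type-I methods of Candès et al. (2023) and Gui et al. (2024). It guarantees coverage up to a term that depends on the unknown error of the fitted weights or quantiles.

### 2.2 Other approaches and the ideas we use

Sesia & Svetnik (2025), Farina et al. (2025) and Si & Qiu (2026) calibrate by estimating the censoring and survival curves. Their bounds can be tighter than (1). They need conditionally independent censoring and an accurate estimate of at least one of these curves. By Theorem 3.3, with atomless covariates no assumption on $\pi$ can substitute for that accuracy.

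Under unrestricted dependence, $H$ is the sharp bound (Peterson, 1976). Komiyama & Matsuda (2026) give corresponding bounds for prediction error. Classical refinements constrain unobservable hazards (Slud & Rubinstein, 1983) or fix a copula (Zheng & Klein, 1995). The focused bound is exact under random-signs censoring (Cooke, 1993), and it parallels the stochastic-dominance bounds of Blundell et al. (2007).

Conformal prediction under bounded distribution shift was studied by Jin et al. (2023) and Cauchois et al. (2024). Those works constrain a likelihood ratio or a divergence between outcome laws. We constrain the predictability of an observed label.

We borrow four ideas:

- Lemma A.1 is a Neyman–Pearson argument of the kind used in sharp sensitivity analysis (Dorn & Guo, 2023).
- Dual bounds stay valid when the dual variables are poorly fitted (Ji et al., 2023).
- A nuisance parameter can be handled by maximizing over a confidence set (Berger & Boos, 1994).
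- A latent variable can be hidden in the fine structure of a continuous covariate (Shah & Peters, 2020).

Profiles are also known in analysis as Young measures (Valadier, 1990).

## 3 Proposed method

### 3.1 The least favorable survival law

Inside each stratum of $(X,U)$, censoring is independent. There we have
$$\mathbb P(\tilde T<t\mid X,U)\ge \mathbb P(T<t\mid X,U),\qquad \mathbb P(\tilde T<t,\,e=1\mid X,U)\ge p\;\mathbb P(T<t\mid X,U).\tag{2}$$
The first inequality holds because $\tilde T\le T$. The second is Lemma B.1 of Davidov et al. (2025), and Appendix A includes a short proof.

Give weight $s\ge0$ to every subject and additional weight $w\ge0$ to uncensored subjects. Any $F\in[0,1]$ satisfies $F\le(s+wp)F+(1-s-wp)_+$. Therefore (2) gives
$$\mathbb P(T<t\mid X,U)\le \mathbb E\big[(s+we)\,\mathbb I\{\tilde T<t\}\mid X,U\big]+(1-s-wp)_+.\tag{3}$$
The last term is the amount by which the expected weight of the stratum falls short of one. Naive calibration takes $(s,w)=(1,0)$, and focused calibration takes $(0,1/\pi)$.

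Our first theorem shows that (3), with the best weights, cannot be improved. For a law $\nu$ on $[0,1]$ with quantile function $Q_\nu$, define
$$\Gamma_\nu(a)=\max\Big\{u\in[0,1]:\int_0^uQ_\nu(z)\,dz\le a\Big\}.$$
For a profile $\mu$, set
$$F_\mu(t\mid x)=\min\big\{H(t\mid x),\ \Gamma_{\mu_x}(H_1(t\mid x))\big\}.\tag{4}$$
Call $\mu$ *compatible* with the observed distribution if its first marginal is $P_X$ and $\int p\,\mu_x(dp)=\pi(x)$ almost everywhere. The profile of any frailty is compatible.

**Theorem 3.1** (Least favorable law). *Fix an observed distribution and a compatible profile $\mu$. Consider all laws that have this observed distribution and a frailty with profile $\mu$.*

*(a) Each of them satisfies $\mathbb P(T<t\mid X=x)\le F_\mu(t\mid x)$ for almost all $x$ and all $t$.*

*(b) One of them, denoted $P_\mu$, attains equality for almost all $x$ and all $t$.*

The proof is in Appendix A.

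To interpret (4), fix $x$ with $0<\pi<1$. Let $A=H_1/\pi$ and $B=(H-H_1)/(1-\pi)$ be the distribution functions of $\tilde T$ among uncensored and censored subjects. Let $R(z)$ be the largest fraction of censored subjects that a rule seeing $U$ can flag while flagging at most a fraction $z$ of uncensored subjects. This is the ROC curve of the frailty. The best rule flags the smallest values of $p$, so (4) becomes
$$F_\mu=\pi A+(1-\pi)\min\{B,\ R(A)\}.\tag{5}$$
A frailty that says nothing about $e$ has $R(z)=z$ and gives the fused bound. A frailty that determines $e$ gives Peterson's bound.

In between, the naive bound can be improved exactly when $B>R(A)$. In words, a short follow-up time must predict censoring better than the frailty can. This is an analogue for censoring of the condition of Cornfield et al. (1959).

Theorem 3.1 supplies the benchmark. A *candidate* is a Markov kernel $\Lambda$ from $\mathcal X$ to $[0,1]$, and $L$ denotes a draw from $\Lambda(\cdot\mid X)$ using independent randomness. Deterministic bounds, such as fitted quantiles capped at the horizon, are special cases. Let $\mathcal K(P)$ be the set of compatible profiles in $\mathcal K$, and define
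$$\Psi(\Lambda)=\sup_{\mu\in\mathcal K(P)}\mathbb E\,F_\mu(L\mid X),\qquad V_{\mathcal K}(P)=\sup\{\mathbb E L:\ \Psi(\Lambda)\le\alpha\}.\tag{6}$$
By Theorem 3.1, $\Psi(\Lambda)$ is the exact worst-case miscoverage over the laws in $\mathcal M(\mathcal K)$ that share the observed distribution of $P$.

### 3.2 Profile calibration

We estimate the observable term of (3) by an empirical mean. We bound the shortfall term over all profiles that the labels have not ruled out.

The method uses three lists of measurable objects, fixed independently of the calibration data:

- candidates $\Lambda_1,\Lambda_2,\dots$;
- weightings $(s_k,w_k)$, which are bounded nonnegative functions on $\mathcal X\times[0,1]$;
- test functions $f_l:\mathcal X\times\{0,1\}\to[0,1]$.

The lists may contain models fitted on separate training data. Define
$$\hat M_{jk}=\frac1n\sum_{i=1}^n\int\big(s_k(X_i,t)+w_k(X_i,t)e_i\big)\,\mathbb I\{\tilde T_i<t\}\,\Lambda_j(dt\mid X_i),$$
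$$D_{jk}(\mu)=\iint\big(1-s_k(x,t)-w_k(x,t)p\big)_+\,\Lambda_j(dt\mid x)\,\mu(dx,dp),$$
and let $r_n=\sqrt{\log(3n^3/\delta)/(2n)}$.

---

**Algorithm 1** Profile calibration

**Input:** levels $\alpha,\delta$; the set $\mathcal K$; calibration data; the three lists.

1. Let $\hat{\mathcal K}$ consist of the $\mu\in\mathcal K$ such that, for all $l\le n$,
$$\Big|\frac1n\sum_{i=1}^nf_l(X_i,e_i)-\int\big[pf_l(x,1)+(1-p)f_l(x,0)\big]\,d\mu\Big|\le r_n.$$
2. For $j\le n$, compute
$$\hat\alpha(j)=\sup_{\mu\in\hat{\mathcal K}}\ \min_{k\le n}\big\{\hat M_{jk}+D_{jk}(\mu)+\|s_k+w_k\|_\infty\,r_n\big\}.$$
3. Among the $j$ with $\hat\alpha(j)\le\alpha-\delta/n$, let $\hat\jmath$ maximize $\frac1n\sum_i\int t\,\Lambda_j(dt\mid X_i)$.

**Return:** $\hat L\sim\Lambda_{\hat\jmath}(\cdot\mid X_{\rm test})$. If $\hat{\mathcal K}$ is empty or no $j$ qualifies, return $\hat L=0$.

---

Call a candidate *continuous* if $x\mapsto\Lambda(\cdot\mid x)$ is weakly continuous. Call the lists *rich* if they contain countable, uniformly dense subsets of the following sets:

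- for each $m$, the continuous candidates supported on $\{0,1/m,\dots,1\}$, viewed as maps into the probability simplex;
- the continuous weightings;
- the continuous test functions.

Rich lists exist because $\mathcal X$ is compact. They can be chosen without knowing $P$ or $\mathcal K$.

### 3.3 Theoretical guarantees

**Theorem 3.2** (Validity and optimality). *Let $\mathcal K$ be weakly closed and let $P\in\mathcal M(\mathcal K)$.*

*(a) For every $n$ and any lists, Algorithm 1 is valid and PAC-valid on $\mathcal M(\mathcal K)$.*

*(b) For every $n$, any procedure that is valid on $\mathcal M(\mathcal K)$ satisfies $\mathbb E_P[\min(\hat L,1)]\le V_{\mathcal K}(P)$.*

*(c) With fixed rich lists, Algorithm 1 satisfies $\mathbb E_P[\hat L]\to V_{\mathcal K}(P)$ as $n\to\infty$. Moreover, $\hat\alpha(j)\to\Psi(\Lambda_j)$ in probability for every continuous candidate in the list.*

The proof is in Appendix B. Part (c) needs no smoothness, overlap or consistency condition beyond membership in $\mathcal M(\mathcal K)$.

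Two questions remain: whether closedness is a real restriction, and whether adding Assumption 1.1 would help. Fix $P_X$ and a class $\Pi$ of measurable functions $\mathcal X\to[0,1]$. Let $\mathcal C(\Pi)$ be the set of laws with covariate law $P_X$ that satisfy Assumption 1.1 and have $\pi\in\Pi$. Let $\mathcal K_\Pi$ be the weak closure of the laws of $(X,\pi(X))$, $\pi\in\Pi$.

**Theorem 3.3** (Equivalence of models). *Fix the covariate law $P_X$ and the sample size $n$.*

*(a) Let $\mathcal K$ be any set of profiles with first marginal $P_X$. A procedure that is valid on $\mathcal M(\mathcal K)$ is valid on $\mathcal M(\overline{\mathcal K})$, where the bar denotes weak closure.*

*(b) Let $P_X$ be atomless and let $\Pi$ be arbitrary. A procedure is valid on $\mathcal C(\Pi)$ if and only if it is valid on $\mathcal M(\mathcal K_\Pi)$.*

The proof is in Appendix C. Rapidly oscillating members of $\Pi$ produce limiting profiles in which $p$ is random given $X$. Uncertainty about the event classifier thus has the same effect as a hidden frailty.

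Together, Theorems 3.2 and 3.3 settle the conditionally independent problem for every $\Pi$ when $P_X$ is known and atomless. The best achievable mean is $V_{\mathcal K_\Pi}(P)$, and Algorithm 1 attains it in the limit.

Let $V_{\rm fused}(P)$ be the value in (6) with $\Psi(\Lambda)$ replaced by $\mathbb E\,F_{\rm fused}(L\mid X)$.

**Corollary 3.1** (When the fused bound is attainable). *Let $P_X$ be known and atomless.*

*(a) For any $\Pi$ and any $P\in\mathcal C(\Pi)$, every procedure that is valid on $\mathcal C(\Pi)$ has $\mathbb E_P[\min(\hat L,1)]\le V_{\rm fused}(P)$.*

*(b) Let $\Pi$ be convex and closed in $L^1(P_X)$, with values in $[\gamma,1]$ for some $\gamma>0$. Procedures valid on $\mathcal C(\Pi)$ with $\mathbb E_P[\min(\hat L,1)]\to V_{\rm fused}(P)$ for all $P\in\mathcal C(\Pi)$ exist if and only if $\Pi$ is compact in $L^1(P_X)$.*

The condition in (b) is the finite-covering condition that characterizes learnability under a fixed distribution (Benedek & Itai, 1991).

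## 4 Examples

### 4.1 Hidden clocks and unreported deaths

Suppose each subject runs on an unobserved clock: $T=g(T_0)$ and $C=g(C_0)$, where $g$ is a random continuous, strictly increasing function. Suppose $g$, $T_0$ and $C_0$ are independent given $X$. This includes a shared accelerated-failure-time frailty of any variance.

The clock does not change which time comes first, so $U=g$ gives $p=\pi(X)$. The bound (1) therefore remains valid however strong the dependence is.

The Kaplan–Meier bound can fail badly here. Let $U\sim{\rm Exp}(1)$ and $T=U$. Let $C=2U$ with probability $\pi$, and $C=cU$ otherwise, where $0<c<1$. The Kaplan–Meier limit has hazard
$$\frac{\pi \exp(-t)}{\pi \exp(-t)+(1-\pi)\exp(-t/c)},$$
which tends to $\pi$ as $c\uparrow1$. The miscoverage of its $\alpha$-quantile then tends to $1-(1-\alpha)^{1/\pi}$. For $\alpha=0.1$ and $\pi=0.3$, this is about $0.30$.

The proof of Theorem 3.2(a) uses independence only through (2), so it also covers unreported deaths. Suppose each uncensored death is recorded with unknown probability $\rho(X,U)$, independently of $(T,C)$ given $(X,U)$. Otherwise it appears as a censoring at some time no later than $T$.

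The first inequality of (2) still holds, and both sides of the second are multiplied by $\rho$. Algorithm 1 therefore stays valid whenever the profile of the recorded label lies in $\mathcal K$.

### 4.2 Overlap

Let $\mathcal K$ impose only $p\ge\gamma$, with $0<\gamma<1$. Then
$$\Psi(\Lambda)=\mathbb E\min\{H(L\mid X),\ H_1(L\mid X)/\gamma\}.$$
Indeed, every allowed profile has $\Gamma_{\mu_x}(a)\le a/\gamma$. The compatible profile supported on $\{\gamma,1\}$ has $\Gamma_{\mu_x}(a)=\min\{a/\gamma,\ a+1-\pi\}$ for $a\le\pi$, and $H\le H_1+1-\pi$. So under overlap alone, the fused rule with the constant weight $1/\gamma$ is exact, and no event classifier is needed.

### 4.3 A Brier floor

Let $\mathcal K$ impose only $\mathbb E[p(1-p)]\ge v$. From separate data, fit a classifier $\hat\pi:\mathcal X\to[\gamma,1]$, deterministic bounds $L_1,\dots,L_m$ with values in $[0,1]$, and selection rules $\hat s_j:\mathcal X\to\{0,1\}$.

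Let $\hat b=\frac1n\sum_i(e_i-\hat\pi(X_i))^2$ be the held-out Brier score, let $r=\sqrt{\log(2(m+1)/\delta)/(2n)}$, and set
$$\hat\alpha_{\rm B}(j)=\frac1n\sum_{i=1}^n\Big(\hat s_j(X_i)+\frac{(1-\hat s_j(X_i))\,e_i}{\hat\pi(X_i)}\Big)\mathbb I\{\tilde T_i<L_j(X_i)\}+\frac{r+\sqrt{(\hat b-v+r)_+}}{\gamma}.$$
This is the unnormalized fused estimator with an observable correction in place of the unknown weight error. Denote the regret of the selection rule by
$$\epsilon_j=\mathbb E\big[\hat s_jH+(1-\hat s_j)H_1/\pi-F_{\rm fused}\big],$$
with all functions evaluated at $X$ and $t=L_j(X)$.

**Proposition 4.1.** *Let $\mathcal K$ be the Brier floor with $0<v<1/4$.*

*(a) For every $P\in\mathcal M(\mathcal K)$, with probability at least $1-\delta$, we have $\mathbb P(T<L_j(X))\le\hat\alpha_{\rm B}(j)$ for all $j$. If the floor is tight, meaning $\mathbb E[\pi(1-\pi)]=v$, then on the same event*
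$$\hat\alpha_{\rm B}(j)\le\Psi(L_j)+\epsilon_j+\gamma^{-1}\big(2\|\hat\pi-\pi\|_{L^2(P_X)}+2r+\sqrt{2r}\big).$$

*(b) Let $\alpha,\delta\le1/4$. There are $c>0$ and a law $P$ with independent censoring and a tight floor for which the following holds for all large $n$. Every procedure that is PAC-valid on $\mathcal M(\mathcal K)$ satisfies*
$$\mathbb E_P[\min(\hat L,1)\mid\mathcal D]\le V_{\mathcal K}(P)-c\,n^{-1/4}$$
*with probability at least $1/2$.*

The proof is in Appendix D. Part (b) shows that the order $n^{-1/4}$ of the term $\sqrt{2r}$ is unavoidable.

## 5 Discussion

When all assumptions concern the event indicator, formula (4) determines what a valid procedure can achieve, and Algorithm 1 achieves it asymptotically. With atomless covariates, conditional independence adds nothing to a model for $\pi$. The conservativeness of the oracle fused bound is exactly what is needed to withstand frailties that carry no information about $e$.

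The results have several limits. The data can refute a set $\mathcal K$ but cannot confirm it, so $\mathcal K$ should be treated as a sensitivity parameter. The convergence in Theorem 3.2(c) is pointwise and has no rate. Algorithm 1 may be expensive to compute, and we report no experiments.

The least favorable laws also have degenerate times within strata. Assumptions on the survival or censoring curves themselves may exclude these laws and permit tighter bounds.

## A Proofs for the least favorable law

### A.1 Two preliminary facts

*Proof of the second inequality in (2).* Work in one stratum, where $T\perp C$. The claim is trivial if $\mathbb P(T<t)\in\{0,1\}$. Otherwise,
$$\mathbb P(e=1\mid T<t)\ge\mathbb P(C\ge t)\ge\mathbb P(e=1\mid T\ge t).$$
Since $p$ is an average of the two outer terms, $\mathbb P(e=1\mid T<t)\ge p$. Finally, $\tilde T=T$ when $e=1$. $\square$

**Lemma A.1.** *For a law $\nu$ on $[0,1]$, $h\in[0,1]$ and $a\ge0$,*
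$$\inf_{s,w\ge0}\Big\{sh+wa+\int(1-s-wp)_+\,\nu(dp)\Big\}=\min\{h,\Gamma_\nu(a)\}.$$

*Proof.* Write $Q=Q_\nu$ and $u^*=\min\{h,\Gamma_\nu(a)\}$. Then $u^*\le h$ and $\int_0^{u^*}Q\le a$. For all $s,w\ge0$,
$$u^*\le\int_0^{u^*}\big[s+wQ+(1-s-wQ)_+\big]\le sh+wa+\int(1-s-wp)_+\,d\nu.$$

Conversely, $(s,w)=(1,0)$ gives the value $h$, which settles the case $\Gamma_\nu(a)=1$. Otherwise take $u\in(\Gamma_\nu(a),1)$. Then $\int_0^uQ>a$, so $Q(u)>0$. With $s=0$ and $w=1/Q(u)$, the objective equals $wa+u-w\int_0^uQ\le u$. Let $u\downarrow\Gamma_\nu(a)$. $\square$

### A.2 Proof of Theorem 3.1

**(a)** Average (3) over $U$ given $X=x$, and apply Lemma A.1.

**(b)** Fix $x$ and drop it from the notation. The construction uses only quantile functions, so it is measurable in $x$. Let $U$ be uniform on $(0,1)$.

If $\pi\in\{0,1\}$, let $T$ be the $U$-quantile of $\tilde T$. Take $C=T$ if $\pi=0$, and $C=\infty$ if $\pi=1$. In both cases $\mathbb P(T<t)=H(t)=F_\mu(t)$.

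Now let $0<\pi<1$ and $p(u)=Q_{\mu_x}(u)$. Let $Q_1$ and $Q_0$ be the quantile functions of $\tilde T$ given $e=1$ and given $e=0$, with $Q_1(0)=0$. Define the nondecreasing functions
$$y_1(u)=Q_1\Big(\frac1\pi\int_0^up\Big),\qquad y_0(u)=Q_0\Big(\frac1{1-\pi}\int_0^u(1-p)\Big).$$
The function $y_1$ is finite on $(0,1)$. Given $U=u$, generate $(T,C)$ as follows.

- If $y_0\le y_1$, set $T=y_1$. Set $C=\infty$ with probability $p(u)$, and $C=y_0$ otherwise.
- If $y_1<y_0$, set $C=y_0$. Set $T=y_1$ with probability $p(u)$, and $T=y_0$ otherwise.

In each case one of the two times is constant, so $T\perp C\mid U$. In each case $(\tilde T,e)=(y_1,1)$ with probability $p(u)$, and $(\tilde T,e)=(y_0,0)$ otherwise. Thus the profile is $\mu$.

Given $e=1$, the variable $U$ has density $p/\pi$. Hence $\pi^{-1}\int_0^Up$ is uniform, and $\tilde T$ has quantile function $Q_1$. The same argument applies given $e=0$. So the observed distribution is the required one.

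It remains to compute the law of $T$. In both cases,
$$\mathbb P(T<t\mid U=u)=p(u)\,\mathbb I\{y_1(u)<t\}+(1-p(u))\,\mathbb I\{y_1(u)<t,\ y_0(u)<t\}.$$
The sets $\{y_1<t\}$ and $\{y_0<t\}$ are initial intervals of $(0,1)$. Their lengths $u_1$ and $u_0$ satisfy
$$\int_0^{u_1}p=H_1(t),\qquad \int_0^{u_0}(1-p)=H(t)-H_1(t).$$
Therefore
$$\mathbb P(T<t)=H_1(t)+\int_0^{\min(u_1,u_0)}(1-p)=\min\{u_1,H(t)\}.$$

For $t>0$, the interval $\{y_1<t\}$ contains $\{p=0\}$, because $y_1=0$ there. Beyond that set, $u\mapsto\int_0^up$ is strictly increasing. Hence $u_1=\Gamma_{\mu_x}(H_1(t))$, which gives (4). For $t=0$, both sides vanish. $\square$

## B Proof of Theorem 3.2

Write $M_{jk}=\mathbb E\hat M_{jk}$. For a compatible profile $\mu$ and $L\sim\Lambda_j(\cdot\mid X)$,
$$M_{jk}+D_{jk}(\mu)=\mathbb E\Big[s_kH+w_kH_1+\int(1-s_k-w_kp)_+\,\mu_X(dp)\Big],\tag{7}$$
with all functions evaluated at $(X,L)$.

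### B.1 Validity

Let $\mathcal E$ be the event on which both of the following hold:

- $M_{jk}\le\hat M_{jk}+\|s_k+w_k\|_\infty r_n$ for all $j,k\le n$;
- the empirical mean of each $f_l$, $l\le n$, is within $r_n$ of its expectation.

Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le(n^2+2n)\exp(-2nr_n^2)\le\delta/n.$$
On $\mathcal E$ we have $\mathcal K(P)\subseteq\hat{\mathcal K}$. In particular, the true profile $\mu$ lies in $\hat{\mathcal K}$.

Integrating (3) shows that the miscoverage of $\Lambda_j$ is at most $M_{jk}+D_{jk}(\mu)$ for every $k$. On $\mathcal E$ it is therefore at most $\hat\alpha(j)$.

If $\alpha<\delta/n$, no candidate qualifies and $\hat L=0$. Otherwise the conditional miscoverage of $\hat L$ is at most $\alpha-\delta/n$ on $\mathcal E$. This proves PAC validity, and adding $\mathbb P(\mathcal E^c)$ proves validity. $\square$

### B.2 No valid procedure exceeds the benchmark

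Let $\Lambda(\cdot\mid x)$ be the law of $\min(\hat L(x),1)$ over the data and the auxiliary randomness. It depends on $P$ only through the observed distribution.

For each $\mu\in\mathcal K(P)$, the law $P_\mu$ lies in $\mathcal M(\mathcal K)$ and has that observed distribution. Validity at $P_\mu$ gives $\mathbb E F_\mu(L\mid X)\le\alpha$. Thus $\Psi(\Lambda)\le\alpha$, and $\mathbb EL\le V_{\mathcal K}(P)$. $\square$

### B.3 Consistency of the miscoverage estimator

Fix a continuous candidate $\Lambda_j$. On $\mathcal E$, identity (7) and Lemma A.1 give $\hat\alpha(j)\ge\Psi(\Lambda_j)$. Fix $\beta>\Psi(\Lambda_j)$. We show that, almost surely, $\hat\alpha(j)<\beta$ for all large $n$.

*Step 1: each compatible profile has a good continuous weighting.* Fix $\mu\in\mathcal K(P)$. Enumerate the nonnegative rational pairs $(s,w)$, starting with $(1,0)$. At each $(x,t)$, minimize the integrand of (7) over the first $m$ pairs.

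These minima are at most $1$, and by Lemma A.1 they decrease to $F_\mu(t\mid x)$. By dominated convergence, some bounded measurable weighting makes (7) smaller than $\beta$.

The integrand is Lipschitz in $(s,w)$, and continuous functions are dense in $L^1$ of the law of $(X,L)$. By richness, some listed continuous weighting $k$ satisfies $M_{jk}+D_{jk}(\mu)<\beta$.

*Step 2: finitely many weightings suffice.* The probability laws on $\mathcal X\times[0,1]$ form a weakly compact metric space. A profile is compatible exactly when
$$\int[pf(x,1)+(1-p)f(x,0)]\,d\mu=\mathbb Ef(X,e)\tag{8}$$
for every listed continuous test function $f$. Hence $\mathcal K(P)$ is compact.

For a continuous weighting, $D_{jk}$ is continuous on the whole space of profiles. By Step 1, the open sets $\{M_{jk}+D_{jk}<\beta\}$ cover $\mathcal K(P)$. So there are a finite index set $I$ and an $\eta>0$ such that the open set
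$$N=\Big\{\mu:\ \min_{k\in I}\,[M_{jk}+D_{jk}(\mu)]<\beta-\eta\Big\}$$
contains $\mathcal K(P)$.

*Step 3: the confidence set eventually lies in $N$.* Work on the almost sure event where the strong law holds for every $f_l$ and every $\hat M_{jk}$. Suppose that $\hat{\mathcal K}\setminus N$ contains a profile $\mu_n$ for infinitely many $n$.

A subsequence converges to some $\mu_\infty$ in the closed set $\mathcal K\setminus N$. Since $r_n\to0$, this limit satisfies (8). Then $\mu_\infty\in\mathcal K(P)\subseteq N$, a contradiction.

Thus $\hat{\mathcal K}\subseteq N$ for large $n$. Since $I$ is finite, $\limsup_n\hat\alpha(j)\le\beta-\eta$. $\square$

### B.4 Attaining the benchmark

Write $V=V_{\mathcal K}(P)$ and fix $\epsilon\in(0,1)$. Choose $\Lambda$ with $\Psi(\Lambda)\le\alpha$ and $\mathbb EL\ge V-\epsilon$. Modify it in three steps.

1. Replace $L$ by $0$ with probability $\epsilon$. Since $F_\mu(0\mid x)=0$, now $\Psi\le(1-\epsilon)\alpha$.
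2. Round $L$ down to a multiple of $1/m\le\epsilon$. This does not increase $\Psi$.
3. Approximate the resulting probability vector by that of a listed continuous candidate $\Lambda_j$, with expected $\ell^1$ error below $\epsilon\alpha$.

Then $\Psi(\Lambda_j)<\alpha$, and $\Lambda_j$ has mean at least $V-4\epsilon$. By B.1 and B.3, with probability tending to one, $\hat{\mathcal K}$ is nonempty and $j$ qualifies.

By Hoeffding's inequality, the empirical means of the first $n$ candidates are all within $r_n$ of their true means with probability tending to one. Hence $\liminf_n\mathbb E\hat L\ge V-4\epsilon$. Parts (a) and (b) give the matching upper bound. $\square$

## C Proofs for the equivalence of models

### C.1 Adjusting the event probability of a stratum

**Lemma C.1.** *Let $T\perp C$ with $\mathbb P(T<C)=p$, and let $p'\in[0,1]$. There is a product law with event probability $p'$ within total variation distance $2\sqrt{|p'-p|}$ of the law of $(T,C)$. It can be chosen measurably in $p'$ and the original law.*

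*Proof.* Write $T=Q_T(Z_1)$ and $C=Q_C(Z_2)$ with independent uniforms $Z_1,Z_2$. The event region $E=\{(z_1,z_2):Q_T(z_1)<Q_C(z_2)\}$ is closed under decreasing $z_1$ and increasing $z_2$.

Suppose $p'>p$. For $\theta\in[0,1]$, reset $T$ to $0$ when $Z_1>1-\theta$, and reset $C$ to $\infty$ when $Z_2<\theta$. The new event region contains both $E$ and the square $S=(1-\theta,1)\times(0,\theta)$.

- If $S\cap E=\emptyset$, the new event probability is at least $p+\theta^2$.
- Otherwise, every unmodified value of $T$ is finite, every unmodified value of $C$ is positive, and the former are smaller than the latter. The new event probability is then $1$.

Suppose $p'<p$. Reset $T$ to $\infty$ when $Z_1<\theta$, and reset $C$ to $0$ when $Z_2>1-\theta$. The new event region is $E\cap\{z_1\ge\theta,\ z_2\le1-\theta\}$.

- If $E$ contains $(0,\theta)\times(1-\theta,1)$, the new event probability is at most $p-\theta^2$.
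- Otherwise, monotonicity shows that the new region is empty.

In both cases the times stay independent, and the event probability is continuous in $\theta$. It therefore equals $p'$ at some $\theta\le\sqrt{|p'-p|}$. The least such $\theta$ is measurable, and the pair is altered with probability at most $2\theta$. $\square$

### C.2 Proof of Theorem 3.3(a)

Let $P$ have a frailty $U$ with profile $\mu$, and let $\mu^k\in\mathcal K$ converge weakly to $\mu$. Fix $\eta>0$. Partition $[0,1]$ into finitely many intervals $I_j$ of length at most $\eta$ whose interior endpoints are not atoms of $p$.

Set $\omega_j(x)=\mu_x(I_j)$ and $\omega_j^k(x)=\mu^k_x(I_j)$. By the portmanteau theorem, $\int f\omega_j^k\,dP_X\to\int f\omega_j\,dP_X$ for continuous $f$. The functions $\omega_j^k$ are bounded by $1$, and sums of products of continuous functions are dense in $L^1(P_X^{n+1})$. Therefore
$$\int G\prod_{i=1}^{n+1}\omega^k_{j_i}(x_i)\,dP_X^{n+1}\longrightarrow\int G\prod_{i=1}^{n+1}\omega_{j_i}(x_i)\,dP_X^{n+1}\tag{9}$$
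for every bounded measurable $G$ and all indices $j_1,\dots,j_{n+1}$.

Define a law $\tilde P^k$ as follows.

1. Draw $(X,p')\sim\mu^k$, and let $j$ be the index with $p'\in I_j$.
2. Draw $U$ from its law under $P$ given $X$ and $p\in I_j$.
3. Draw $(T,C)$ from its law under $P$ given $(X,U)$.

Where $\omega_j(X)=0$, replace the last two steps by a fixed product law whose event probability lies in $I_j$.

Given $(X,j)$, the law of $(T,C)$ does not depend on $k$. So the miscoverage of the procedure under $\tilde P^k$ is a finite sum of integrals of the form (9). It converges to the miscoverage under $P$.

In each stratum $(X,p',U)$, the event probability is within $\eta$ of $p'$. Use Lemma C.1 to make it exactly $p'$. The resulting law $P^k$ has the frailty $(p',U)$ with profile $\mu^k$, so $P^k\in\mathcal M(\mathcal K)$. It is within total variation distance $2\sqrt\eta$ of $\tilde P^k$.

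The miscoverage under $P$ is therefore at most $\alpha+2(n+1)\sqrt\eta$. Let $\eta\to0$. $\square$

### C.3 Proof of Theorem 3.3(b)

One direction follows from $\mathcal C(\Pi)\subseteq\mathcal M(\mathcal K_\Pi)$. For the other, let the procedure be valid on $\mathcal C(\Pi)$. By part (a), it suffices to consider a law $P$ with a frailty such that $p=\pi(X)$ for some $\pi\in\Pi$.

Represent the frailty as $U=h(X,\xi)$, with $\xi$ uniform and independent of $X$. Since $P_X$ is atomless, $\mathcal X$ splits into $m$ cells of mass $1/m$. Draw independent uniforms $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$.

Define $P^{\boldsymbol\xi}$ to have covariate law $P_X$. For $x$ in cell $c$, let its conditional law of $(T,C)$ be that of $P$ given $X=x$ and $U=h(x,\xi_c)$. By Fubini's theorem, for almost every $\boldsymbol\xi$ this is, at almost every $x$, a product law with event probability $\pi(x)$. Hence $P^{\boldsymbol\xi}\in\mathcal C(\Pi)$.

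Average $(P^{\boldsymbol\xi})^{n+1}$ over $\boldsymbol\xi$. On the event that the $n+1$ covariates lie in distinct cells, this average coincides with $P^{n+1}$. The complementary event has probability at most $(n+1)^2/m$. So the miscoverage under $P$ is at most $\alpha+(n+1)^2/m$. Let $m\to\infty$. $\square$

### C.4 Proof of Corollary 3.1

**(a)** The law of $(X,\pi(X))$ lies in $\mathcal K_\Pi(P)$, and for this profile (4) reduces to (1). Thus $V_{\mathcal K_\Pi}(P)\le V_{\rm fused}(P)$. Apply Theorems 3.3(b) and 3.2(b).

**(b)** Suppose $\Pi$ is compact. The map from $\pi$ to the law of $(X,\pi(X))$ is continuous, so its image is already closed. Then $\mathcal K_\Pi(P)$ is a single profile, and Theorem 3.2 gives the required procedures.

Suppose $\Pi$ is not compact. Take $\pi_k\in\Pi$ with no $L^1$-convergent subsequence, and pass to a subsequence whose profiles converge to some $\mu$. Set $\bar\pi(x)=\int p\,\mu_x(dp)$. Then $\pi_k\to\bar\pi$ weakly in $L^2$. Since $\Pi$ is closed and convex, $\bar\pi\in\Pi$.

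If $\mu_x$ were degenerate for almost all $x$, we would have $\mathbb E\pi_k^2\to\mathbb E\bar\pi^2$, which forces strong convergence. So $\mu_x$ is nondegenerate on a set of positive measure.

Let $T$ be uniform on $(0,1/\alpha)$ and independent of $(X,C)$. Let $C=\infty$ with probability $\bar\pi(X)$, and $C=0$ otherwise. This law $P$ lies in $\mathcal C(\Pi)$. For $0<t\le1$,
$$H_1=\bar\pi\alpha t,\qquad H=1-\bar\pi+\bar\pi\alpha t,\qquad F_{\rm fused}=\alpha t.$$
Hence $V_{\rm fused}(P)=1$.

On the other hand, $\int_0^\alpha Q_{\mu_x}\le\alpha\bar\pi(x)$, so $F_\mu(1\mid x)\ge\alpha$. Where $\mu_x$ is nondegenerate, the first inequality is strict and $\bar\pi(x)<1$, so $F_\mu(1\mid x)>\alpha$.

By Theorem 3.1(b), $F_\mu$ is left-continuous in $t$. So there are $t<1$ and $\eta>0$ with $\mathbb EF_\mu(t\mid X)=\alpha+\eta$. Any candidate with $\Psi(\Lambda)\le\alpha$ must then have $\mathbb P(L<t)\ge\eta$. Therefore
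$$V_{\mathcal K_\Pi}(P)\le1-\eta(1-t)<V_{\rm fused}(P).$$
Theorems 3.3(b) and 3.2(b) complete the proof. $\square$

## D Proof of Proposition 4.1

**(a)** Apply (3) with $s=\hat s_j$ and $w=(1-\hat s_j)/\hat\pi$. The shortfall term is at most $|\hat\pi-p|/\gamma$, and
$$\mathbb E(\hat\pi-p)^2=\mathbb E(e-\hat\pi)^2-\mathbb E[p(1-p)]\le\mathbb E\hat b-v.$$
By Hoeffding's inequality, with probability at least $1-\delta$, the score $\hat b$ is within $r$ of its mean and each of the $m$ weighted averages is within $r/\gamma$ of its mean. The first claim now follows from the Cauchy–Schwarz inequality.

Suppose the floor is tight. Every profile in $\mathcal K(P)$ has
$$\mathbb E(p-\pi)^2=\mathbb E[\pi(1-\pi)]-\mathbb E[p(1-p)]\le0.$$
So $p=\pi(X)$, and $\Psi(L_j)=\mathbb EF_{\rm fused}(L_j(X)\mid X)$. The mean of the $j$-th weighted average is at most $\Psi(L_j)+\epsilon_j+\|\hat\pi-\pi\|_{L^2}/\gamma$. Also $\hat b-v+r\le\|\hat\pi-\pi\|_{L^2}^2+2r$. Adding these bounds gives the second claim.

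**(b)** For $\theta\in(0,1)$, define $P^\theta$ by taking $X,T,C$ independent. Let $T$ be uniform on $(0,4)$, and let $C=\infty$ with probability $\theta$ and $C=0$ otherwise.

Let $\theta_0<1/2$ solve $\theta_0(1-\theta_0)=v$, and take $P=P^{\theta_0}$. The floor is tight and $F_{\rm fused}(t\mid x)=t/4$ on $[0,1]$. Hence $V_{\mathcal K}(P)=4\alpha$.

Set $\theta_1=\theta_0+c_0n^{-1/2}$. By Pinsker's inequality, a small constant $c_0>0$ makes the laws of $\mathcal D$ under $P^{\theta_0}$ and $P^{\theta_1}$ differ by at most $1/4$ in total variation. The number $\kappa=\sqrt{\theta_1(1-\theta_1)-v}$ is of exact order $n^{-1/4}$.

For large $n$, let $\mu_x$ put mass $1/2$ on each of $\theta_1\pm\kappa$. Then $\mu\in\mathcal K(P^{\theta_1})$. For $0<t\le1$ we have $H(t\mid x)>1/2$, and (4) gives
$$F_\mu(t\mid x)=\frac t4\cdot\frac{\theta_1}{\theta_1-\kappa}<\frac12.$$
Apply PAC validity at the least favorable law $P_\mu$ built from the observed distribution of $P^{\theta_1}$. With probability at least $1-\delta$,
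$$\mathbb E[\min(\hat L,1)\mid\mathcal D]\le4\alpha\,(1-\kappa/\theta_1).$$
This event depends only on $\mathcal D$. Its probability under $P$ is therefore at least $1-\delta-1/4\ge1/2$. $\square$
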